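# Rounding to Uniform Leverage: A Nearly Tight Convex Relaxation of the Aurora Update

Claude

*Autonomous unpublished manuscript*

## Abstract

The Aurora optimizer is derived from a nonconvex problem: among semi-orthogonal $m\times n$ matrices with equal row norms, find the one best aligned with the momentum. Replacing both equalities by upper bounds gives a convex problem. We ask how far apart the two optimal values can be, in terms of the expansion factor $q=m/n$. The exact problem is NP-hard for every fixed integer $q\ge2$. Nevertheless, the convex solution can be rounded to an exactly feasible update that keeps at least a $1-5/(2q)$ fraction of its value, for every momentum matrix. A loss of order $1/q$ is unavoidable in the worst case over $n$. When $n$ is large, a different argument shows that the gap is of order exactly $1/q^2$. Thus the convex hull of the unit norm tight frames is, up to a factor tending to one, the intersection of a spectral-norm ball and a row-norm ball.

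## 1 Introduction

The Muon update [2] maximizes alignment with the momentum over the Stiefel manifold. This nonconvex problem is easy because the convex hull of that manifold is the spectral-norm ball. Requiring all singular values to equal one costs nothing compared with capping them at one.

Dewulf et al. [1] found that Muon can starve individual neurons, and they added the requirement that all rows of the update have the same norm. They proposed two iterations for the resulting problem, Aurora and Riemannian-Aurora, and proved local convergence of alternating projections to a feasible point. Their analysis does not bound the objective value of that point.

They also observed that, once the row norms are fixed, capping the singular values is equivalent to fixing them [1, Proposition 4.1]. This suggests a question. *If the row norms are also merely capped, how much does the optimal value change?* The capped problem is convex, but its solution may leave some neurons with no update. The question therefore measures the first-order price of giving every neuron a full update.

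**Contributions.** We determine the order of this price in two regimes.

1. **Obstructions to exactness.** The exact problem is NP-hard at every integer expansion factor $q\ge2$. For $n\ge2$, its worst-case relative gap to the convex problem is at least $1/(36q^2)$ and at least $1/(1296m)$.
2. **A rounding algorithm.** We turn the convex solution into an exactly semi-orthogonal, exactly row-uniform update with relative loss at most $5/(2q)$. The worst gap over all $n$ is therefore $\Theta(1/q)$.
3. **The gap in high dimension.** We prove the upper bound $O(q^{-2}+n^{-1/3})$. The gap is therefore $\Theta(1/q^2)$ whenever $q\ge 2$ and $n\ge q^6$.

**Organization.** Section 2 defines the two problems and reviews earlier work. Section 3 gives the negative results, and Section 4 gives the two rounding theorems. Section 5 discusses what remains open. The proofs are collected in Appendix A.

## 2 Preliminaries and Related Work

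**Notation.** All matrices are real, $m>n$, and $q=m/n$. The rows of $X$, written as column vectors, are $x_i$. The submatrix with rows in $T$ is $X_T$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, and $\langle G,X\rangle=\operatorname{tr}(G^\top X)$. For any matrix with $n$ columns, its *deficiency* is
$$\Delta(X)=qI_n-X^\top X.$$

### 2.1 The Aurora Problem and its Relaxation

We scale updates to have unit rows, which corresponds to $\eta^2=q$ in [1, Equation (2)]. Define
$$\mathcal M=\{U\in\mathbb R^{m\times n}:\ \Delta(U)=0,\ |u_i|=1\ \forall i\},\qquad \mathrm{OPT}(G)=\max_{U\in\mathcal M}\langle G,U\rangle,$$
$$\mathcal K=\{X\in\mathbb R^{m\times n}:\ \Delta(X)\succeq0,\ |x_i|\le1\ \forall i\},\qquad \mathrm{REL}(G)=\max_{X\in\mathcal K}\langle G,X\rangle.$$
The elements of $\mathcal M$ are the *unit norm tight frames*, and a maximizer for $\mathrm{OPT}(G)$ is a frame nearest to $G$ in Frobenius norm. A row of $X\in\mathcal K$ is *slack* if $|x_i|<1$. For a subset $R$ of the rows, $\mathrm{REL}(G_R)$ is defined in the same way, with $q$ unchanged.

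The set $\mathcal K$ is also the standard semidefinite relaxation of $\mathcal M$: it consists of the means of random matrices that satisfy the equations of $\mathcal M$ in expectation. One inclusion is Jensen's inequality. For the other, given $X\in\mathcal K\setminus\mathcal M$, add to each $x_i$ independent centered noise with covariance $(1-|x_i|^2)\Delta(X)/\operatorname{tr}\Delta(X)$.

**Definition 2.1 (Relaxation gap).** Let
$$\gamma(m,n)=\max_{G\ne0}\Big(1-\frac{\mathrm{OPT}(G)}{\mathrm{REL}(G)}\Big).$$
Equivalently, $\gamma(m,n)$ is the least $\gamma$ such that $(1-\gamma)\mathcal K\subseteq\operatorname{conv}\mathcal M\subseteq\mathcal K$.

We use two standard facts. The second is a case of the Schur–Horn theorem, in the constructive form of Chan and Li [9].

**Proposition 2.2 (Multipliers).** A feasible $X$ attains $\mathrm{REL}(G)$ if and only if there are $S\succeq0$ and $D=\operatorname{diag}(d)\succeq0$ with
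$$G=XS+DX,\qquad S\Delta(X)=0,\qquad d_i=0\text{ on slack rows}.$$
In that case $\mathrm{REL}(G)=q\operatorname{tr}S+\operatorname{tr}D$. The same holds for $G_R$. When all $m$ rows are present, every $U\in\mathcal M$ satisfies
$$\mathrm{REL}(G)-\langle G,U\rangle=\tfrac12\|(U-X)S^{1/2}\|_F^2+\tfrac12\|D^{1/2}(U-X)\|_F^2.\tag{1}$$

**Proposition 2.3 (Equalization).** If $A\succeq0$ has rank at most $p$, then $A=\sum_{j=1}^pf_jf_j^\top$ with $|f_j|^2=\operatorname{tr}A/p$ for all $j$. If $A$ is diagonal and rational, the entries of the $f_j$ can be taken to be signed square roots of rationals computable in polynomial time.

### 2.2 Algorithms for Tight Frames and for Rounding

Alternating projection was used to design tight frames by Tropp et al. [4]. As an optimizer step it can align poorly with the gradient. Zhang and Lin [3] prove an iteration lower bound that grows linearly in $m$ for NorMuon, and they extend it to the Aurora iteration. Their result concerns particular solvers, whereas ours concern the constrained problem itself.

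The closest line of work is the Paulsen problem, which bounds the distance to $\mathcal M$ from a matrix that satisfies both constraints up to relative error $\epsilon$. In the normalization $U^\top U=I$, Hamilton and Moitra [5] bound the squared distance by $O(\epsilon n^2)$. Ramachandran [6] obtains $O(\epsilon n)$ in a range of parameters, and Mixon, Needham and Shonkwiler [7] obtain $3\epsilon n$ for complex frames. Our input is arbitrary, and by (1) we must control a distance with arbitrary weights on rows and directions. We know of no published approximation guarantee or hardness result for $\mathrm{OPT}$ with general $G$. Shu [8] proves hardness of the related unbalanced Procrustes problem, which has a quadratic objective and no row constraints.

Our methods borrow from combinatorial rounding. Moving to a solution with few slack rows is the analogue of the vertex argument of Lenstra, Shmoys and Tardos [10]. The pivoting loop in Algorithm 1 adapts Gram–Schmidt constructions for vector colorings [11, 12] and the Gram–Schmidt walk [13], using the metric $I+XX^\top$ as in [14]. The perturbation in Section 4.3 is inspired by covariance-guided walks in discrepancy theory [15]. The additional difficulty here is that the Gram matrix must come out exactly right.

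## 3 Obstructions to Exactness

### 3.1 Hardness of the Exact Update

Unless $\mathrm P=\mathrm{NP}$, there is no efficient analogue of the polar factor for $\mathcal M$.

**Theorem 3.1.** Fix an integer $q\ge2$. It is NP-hard to approximate $\mathrm{OPT}(G)$ within relative error $m^{-9}$, for $qn\times n$ rational matrices $G$ with $O(\log m)$ bits per entry.

The reduction prescribes all but one column of a frame. The row norms then determine the last column up to signs, and orthogonality becomes a discrepancy problem.

### 3.2 Two Sources of the Gap

The first obstruction comes from rank. The convex solution can give $n/2$ rows no update and spread the deficiency over all directions. In an exact frame, those rows span at most $n/2$ dimensions.

**Proposition 3.2.** If $n\ge2$ and $m\ge2n$, then $\gamma(m,n)\ge1/(36q^2)$.

The second comes from parity. Three slack rows may need to produce equal-sized cross terms that cancel.

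**Proposition 3.3.** If $n\ge2$ and $q\ge2$ is an integer, then $\gamma(m,n)\ge1/(1296m)$. In particular, $\gamma(2q,2)\ge1/(2592q)$.

## 4 Rounding the Relaxation

### 4.1 Reserving Rows

Both constructions set aside a few rows to absorb the final deficiency. To *reserve $b$ rows*, take a maximizer $X$ for $\mathrm{REL}(G)$ and let $B$ index the $b$ smallest values of $\langle g_i,x_i\rangle$. Let $R$ be the complement of $B$. Since $X_R$ is feasible,
$$\mathrm{REL}(G_R)\ge(1-b/m)\,\mathrm{REL}(G).\tag{2}$$
We then solve the convex problem again on $R$. By Proposition 2.2, moving slack rows within the range of the new deficiency does not change the objective.

### 4.2 An Explicit Algorithm

Lengthening the slack rows creates cross terms in the Gram matrix, which may violate the spectral constraint. Algorithm 1 first shrinks these rows to make room. It then lengthens them by moves that are mutually orthogonal in a suitable metric.

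> **Algorithm 1: Rounding to uniform leverage**
>
> **Require:** $G\in\mathbb R^{m\times n}$ with $m>2n$.
>
> 1. Reserve $2n$ rows, and let $X$ attain $\mathrm{REL}(G_R)$.
> 2. **While** $X$ has more than $n$ slack rows:
>    - Choose a unit vector $z$ supported on them with $X^\top z=0$, and a nonzero $f\in\operatorname{range}\Delta(X)$.
>    - Set $X\gets X+tzf^\top$ for the largest feasible $t$.
> 3. Let $T$ be the set of slack rows. Write $\Delta(X)=\sum_{j=1}^nf_jf_j^\top$ with equal $|f_j|$.
> 4. Set $H\gets I+X_TX_T^\top$, $\ V\gets(I-H^{-1})^{1/2}X_T$, and $J\gets T$.
> 5. **For** $j=1,\dots,|T|$:
>    - Set $N\gets(H_{JJ})^{-1}$.
>    - For $k\in J$, let $\tau_k$ be a root of $|v_k+\tau f_j|=1$ of least absolute value.
>    - Choose $i\in J$ minimizing $\tau_i^2/N_{ii}$. Set $z_j\gets\tau_iNe_i/N_{ii}$, extended by zero to $T$.
>    - Set $V\gets V+z_jf_j^\top$ and $J\gets J\setminus\{i\}$.
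> 6. Set $U_T\gets V$ and $U_{R\setminus T}\gets X_{R\setminus T}$.
> 7. Fill the reserved rows by applying Proposition 2.3 to $\Delta(U_R)$, with signs chosen so that $\langle g_i,u_i\rangle\ge0$. **Return** $U$.

**Theorem 4.1.** For every $G$ and every $q>2$, Algorithm 1 returns $U\in\mathcal M$ with
$$\langle G,U\rangle\ge\Big(1-\frac2q\Big)\Big(1-\frac1{2q}\Big)\mathrm{REL}(G).$$
In particular, $\gamma(m,n)\le5/(2q)$.

The algorithm uses two convex solves and polynomially many arithmetic operations, square roots and eigendecompositions, all of which we treat as exact. The resulting estimate of the *value* $\mathrm{OPT}(G)$ needs no such convention, since $\mathrm{REL}(G)$ can be computed to any accuracy in polynomial time.

A random-sign argument covers nearly square matrices.

**Corollary 4.2.** For all $m>n$, we have $\gamma(m,n)\le1-1/q$ and $0.31\,\mathcal K\subseteq\operatorname{conv}\mathcal M$.

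### 4.3 The Gap in High Dimension

Proposition 3.3 shows that Theorem 4.1 has the right order when $n$ is bounded. For large $n$, the rank obstruction gives the right order.

**Theorem 4.3.** There is an absolute constant $C$ such that, for all $m>n$,
$$\gamma(m,n)\le C\,(q^{-2}+n^{-1/3}).$$

Algorithm 1 cannot give this guarantee, because reserving $2n$ rows already costs $2/q$. We can afford only about $n/q$ reserved rows, so the deficiency they absorb must have low rank. The first step makes the deficiency low-rank while bringing the row norms close to one.

**Proposition 4.4.** Put $\varepsilon=q^{-2}+n^{-1/3}$, $\theta=120000\,\varepsilon$ and $b=8\lceil\theta m\rceil$. Suppose $\theta\le1/19$, $|R|=m-b$ and $G_R\ne0$. There is a matrix $V$ with rows indexed by $R$ such that the errors $\xi_i=|v_i|^2-1$ satisfy
$$\Delta(V)\succeq0,\qquad\operatorname{rank}\Delta(V)\le b/4,\qquad\sum_{i\in R}|\xi_i|\le b/4,\tag{3}$$
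and
$$\sum_{i\in R}(1-|\xi_i|)_+\,|\langle g_i,v_i\rangle|\ge(1-3\theta)\,\mathrm{REL}(G_R).$$

The exponent two arises as follows. When the short rows are lengthened, the harmful cross terms can be cancelled by moving every other row by $O(1/q)$. If the deficiency has high rank, these moves can be made nearly orthogonal to the rows. Squared row norms then change by roughly $1/q^2$.

The second step removes each remaining error at a cost linear in that error.

**Proposition 4.5.** Suppose $V$ has rows indexed by $R$, where $|R|=m-b$ and $b>0$, and satisfies (3). Then some $U\in\mathcal M$ has
$$\langle G,U\rangle\ge\sum_{i\in R}(1-|\xi_i|)_+\,|\langle g_i,v_i\rangle|.$$

## 5 Discussion and Future Work

For very wide MLP layers, guaranteeing every neuron a full update costs almost no alignment beyond the cost of capping each neuron's update. The convex problem also supplies a benchmark: for any proposed update $U\in\mathcal M$, the computable ratio $\langle G,U\rangle/\mathrm{REL}(G)$ determines its true approximation ratio up to a factor $1-\gamma$.

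These are statements about a single update, and we have run no training experiments. Algorithm 1 is much more expensive than a Newton–Schulz iteration. Theorem 4.3 is an existence result, and its proof gives only $C<3\cdot10^6$. At $q=4$, Theorem 4.1 guarantees a ratio of $7/16$, while the bound from the rank example is a loss of about $0.26\%$. Better constants would be needed to describe such layers accurately.

We have not determined the order of $\gamma$ between bounded $n$ and $n\ge q^6$. We conjecture that the two obstructions of Section 3.2 are the only ones, so that $\gamma(m,n)=\Theta(q^{-2}+m^{-1})$ for integers $q,n\ge2$.

## A Proofs from the Main Text

### A.1 Proofs for Section 2

**Proof of Proposition 2.2.** The program is convex and $0$ is strictly feasible, so the Karush–Kuhn–Tucker conditions give necessity.

Conversely, let $Q(Z)=\langle Z,ZS+DZ\rangle\ge0$. Every feasible $Z$ has $Q(Z)\le q\operatorname{tr}S+\operatorname{tr}D$, with equality for $Z=X$ and for $Z\in\mathcal M$. The remaining claims follow from
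$$2\langle G,Z\rangle=Q(X)+Q(Z)-Q(Z-X).\qquad\square$$

**Proof of Proposition 2.3.** Let $\tau=\operatorname{tr}A/p$. Start with $p$ mutually orthogonal vectors whose outer products sum to $A$, namely scaled eigenvectors padded with zeros. Call one of them the carried vector, and let $c$ be its squared norm.

If $c=\tau$, output it and carry an untouched vector. Otherwise some untouched vector has squared norm $a$ strictly on the other side of $\tau$. It is orthogonal to the carried vector. Rotating the pair by an angle with $\cos^2\phi=(\tau-a)/(c-a)$ preserves the sum of outer products and gives squared norms $\tau$ and $c+a-\tau$. Output the first vector, carry the second, and repeat.

For diagonal $A$, each rotated pair has disjoint supports. Every squared entry is then a product of at most $p$ rationals of polynomial bit length. $\square$

### A.2 Proofs for Section 3

**Proof of Theorem 3.1.** Given a $0/1$ matrix $A$, it is NP-hard to decide whether $As=0$ for some sign vector $s$ [16]. Pad $A$ with zeros so that it is $N\times N$ with $N\ge q$.

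Gram–Schmidt gives an $N\times N$ matrix $Z$ with the same row space, whose nonzero rows are orthonormal. Its entries are signed square roots of rationals computable in polynomial time. Its columns satisfy $|z_i|\le1$. For a sign vector $s$, if $As=0$ then $Zs=0$, and otherwise $1\le|As|\le N|Zs|$.

Set $n=2N+1$, $\delta=q/(2N)\le1/2$ and $c_i=(1-\delta-|z_i|^2/4)^{1/2}\ge1/2$. Consider the $2N$ rows
$$x_i^\pm=(\pm z_i/2,\ c_ie_i)\in\mathbb R^{2N},$$
each of squared norm $1-\delta$. The sum $\Gamma$ of their outer products is diagonal, rational and at most $2I$. Also $\operatorname{tr}(qI_{2N}-\Gamma)=m-2N\ge2N$. Proposition 2.3 therefore supplies $m-2N$ unit rows that complete these to a matrix $X$ with $X^\top X=qI_{2N}$.

Let $G=[X,0]$. For $U=[U',y]\in\mathcal M$,
$$\langle G,U\rangle=q(n-1)-\rho^2/2,\qquad\rho=\|U'-X\|_F.$$

If $As=0$, give $y$ the entry $\pm s_i\sqrt\delta$ on the row $x_i^\pm$ and zero elsewhere. Then $[X,y]\in\mathcal M$, so $\mathrm{OPT}(G)=q(n-1)$.

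Now suppose there is no such $s$, and take $U\in\mathcal M$ with $\rho\le1$. Let $\tilde y_j=\pm(1-|x_j|^2)^{1/2}$, with the sign of $y_j$ (either sign if $y_j=0$). Then
$$|y_j-\tilde y_j|^2\le|y_j^2-\tilde y_j^2|\le2|u'_j-x_j|,$$
so $|y-\tilde y|^2\le2\sqrt m\,\rho$. Since $U'^\top y=0$ and $|y|=\sqrt q$,
$$|X^\top\tilde y|\le|(X-U')^\top y|+|X^\top(\tilde y-y)|\le3\sqrt q\,m^{1/4}\sqrt\rho.$$

On the other hand, $|X^\top\tilde y|\ge\sqrt\delta/N$. Indeed, if $\tilde y$ has equal signs on some pair $x_i^\pm$, then one coordinate of $X^\top\tilde y$ has size $2c_i\sqrt\delta$. Otherwise its first block is $\sqrt\delta Zs$ for a sign vector $s$.

Hence $\rho\ge1/(18N^3\sqrt m)$, which also holds when $\rho>1$. As $m\ge4N$, we obtain $\mathrm{OPT}(G)\le q(n-1)-m^{-7}$.

Rounding the entries of $G$ to accuracy $m^{-10}$ changes $\mathrm{OPT}$ by at most $m^{-8}$. An approximation with relative error $m^{-9}$ adds at most $m^{-8}$ more. Since $m\ge10$, it distinguishes the two cases. $\square$

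**Proof of Proposition 3.2.** Let $l=\lfloor n/2\rfloor$ and $\alpha=l/n\in[1/3,1/2]$. By Proposition 2.3, there is a matrix $G$ with $l$ zero rows, a set $R$ of $m-l$ unit rows, and $G^\top G=(q-\alpha)I$. Since $G\in\mathcal K$, we have $\mathrm{REL}(G)\ge n(q-\alpha)$.

For $U\in\mathcal M$, the matrix $\Delta(U_R)$ has rank at most $l$ and trace $l$. Thus $n-l$ singular values of $U_R$ equal $\sqrt q$, and the squares of the other $l$ sum to $l(q-1)$. It follows that
$$\langle G,U\rangle\le\sqrt{q-\alpha}\,\|U_R\|_*\le n\sqrt{q-\alpha}\,\big((1-\alpha)\sqrt q+\alpha\sqrt{q-1}\big).$$
Therefore
$$\Big(\frac{\mathrm{OPT}(G)}{\mathrm{REL}(G)}\Big)^2\le1-\frac{\alpha(1-\alpha)(\sqrt q-\sqrt{q-1})^2}{q-\alpha}\le1-\frac1{18q^2}.$$
Taking square roots gives the claim. $\square$

**Proof of Proposition 3.3.** Let $v_\pm=(e_1\pm e_2)/\sqrt2$. Give $X$ four slack rows: one zero row and three copies of $\sqrt{2/3}\,v_+$. Its other rows are $q-2$ copies each of $e_1$ and $e_2$, and $q$ copies of each $e_j$ with $j\ge3$. Then $\Delta(X)=2v_-v_-^\top$.

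Let $S=I-v_-v_-^\top$, let $d$ be the indicator of the unit rows, and set $G=XS+DX$. By Proposition 2.2, $\mathrm{REL}(G)=q(n-1)+m-4<2m$.

Fix $U\in\mathcal M$. Put $\rho_i=|u_i-x_i|$ on unit rows and $\rho_i=|S(u_i-x_i)|$ on slack rows, and let $\rho^2=\sum\rho_i^2$. By (1), $\mathrm{REL}(G)-\langle G,U\rangle\ge\rho^2/2$.

The matrix $A=e_1e_1^\top-e_2e_2^\top$ is traceless, so $\sum_iu_i^\top Au_i=0$. We estimate the terms of this sum.

Each unit row satisfies $Ax_i=\lambda_ix_i$, and these $\lambda_i$ sum to zero. For such a row,
$$|u_i^\top Au_i-\lambda_i|=|(u_i-x_i)^\top(A-\lambda_iI)(u_i-x_i)|\le2\rho_i^2.$$

For the slack rows, use $u^\top Au=2\langle u,v_+\rangle\langle u,v_-\rangle$. The zero row contributes at most $2\rho_i$ in absolute value. Each of the other three satisfies
$$\big|\langle u_i,v_+\rangle-\sqrt{2/3}\big|\le\rho_i,\qquad\big|\langle u_i,v_-\rangle^2-\tfrac13\big|=\big||Su_i|^2-\tfrac23\big|\le2\rho_i.$$
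Thus $|\langle u_i,v_-\rangle|$ is within $2\sqrt3\rho_i$ of $1/\sqrt3$. So $u_i^\top Au_i$ is within $2(1+2\sqrt2)\rho_i\le8\rho_i$ of one of $\pm2\sqrt2/3$.

A sum of three signs has absolute value at least one. Applying Cauchy–Schwarz to the four slack rows gives $2\sqrt2/3\le16\rho+2\rho^2$. Hence $\rho>1/18$, and the relative loss exceeds $1/(1296m)$. $\square$

### A.3 Proofs of Theorem 4.1 and Corollary 4.2

**Proof of Theorem 4.1.** Every feasible matrix on $R$ has $\operatorname{tr}\Delta(X)\ge m-|R|=2n$.

*Reducing the number of slack rows.* In Step 2, the vector $z$ exists because more than $n$ vectors in $\mathbb R^n$ are dependent. We have
$$\Delta(X+tzf^\top)=\Delta(X)-t^2ff^\top.$$
Small $t$ of either sign is feasible, so optimality forces $\langle G_R,zf^\top\rangle=0$. Thus $X$ remains optimal. At the largest feasible $t$, either a slack row reaches norm one or the rank of $\Delta(X)$ drops. The loop therefore ends within $m+n$ iterations.

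From now on $X$ is the resulting maximizer, with multipliers $S$ and $D$. We have $|T|\le n$ and $|f_j|^2\ge2$.

*Shrinking.* Put $L=(I-H^{-1})^{1/2}$. This is a contraction that commutes with $X_TX_T^\top$, so $LX_TX_T^\top L\preceq X_TX_T^\top$. Hence the rows of $LX_T$ lie in the unit ball.

The matrix $[L,\ H^{-1/2}]$ has orthonormal rows. Applying it to $X_T$ stacked on $H^{1/2}Y$ shows that, for every $Y$,
$$(LX_T+Y)^\top(LX_T+Y)\preceq X_T^\top X_T+Y^\top HY.\tag{4}$$
Since $\mu\big(1-\sqrt{\mu/(1+\mu)}\big)\le1/2$ for $\mu\ge0$, the singular value decomposition of $X_T$ also gives
$$X_T^\top(I-L)X_T\preceq\tfrac12I.\tag{5}$$

*Pivoting.* Suppose that, at the start of an iteration of Step 5, all rows of $V$ lie in the unit ball and those outside $J$ have norm one. The two roots of $|v_k+\tau f_j|^2=1$ have product $(|v_k|^2-1)/|f_j|^2\in[-1/2,0]$. Thus $\tau_k^2\le1/2$, and $v_k+\tau f_j$ lies in the ball whenever $|\tau|\le|\tau_k|$.

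Since $N\succ0$, the choice of $i$ gives
$$|(z_j)_k|\le|\tau_i|\sqrt{N_{kk}/N_{ii}}\le|\tau_k|\quad(k\in J),\qquad(z_j)_i=\tau_i.$$
So all rows stay in the ball, and row $i$ reaches norm one. At the end, all rows of $V$ have norm one.

The vector $Hz_j$ vanishes on $J\setminus\{i\}$, which contains the supports of all later $z_{j'}$. The $z_j$ are therefore $H$-orthogonal. Using $N_{ii}\ge1/H_{ii}\ge1/2$, we also get
$$z_j^\top Hz_j=\tau_i^2/N_{ii}\le1.$$
Hence the total increment $Y=\sum_jz_jf_j^\top$ satisfies $Y^\top HY\preceq\sum_jf_jf_j^\top\preceq\Delta(X)$.

By (4), $\Delta(U_R)\succeq0$. Its trace is exactly $2n$, so Step 7 produces $2n$ unit rows and $U\in\mathcal M$.

*The objective.* On slack rows $G_T=X_TS$. Each $f_j$ lies in the range of $\Delta(X)$, so $YS=0$. By (5) and Proposition 2.2,
$$\langle G_T,X_T-U_T\rangle=\operatorname{tr}\big(SX_T^\top(I-L)X_T\big)\le\tfrac12\operatorname{tr}S\le\frac{\mathrm{REL}(G_R)}{2q}.$$
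The reserved rows contribute a nonnegative amount, and (2) completes the proof. $\square$

**Proof of Corollary 4.2.** Fix $U_0\in\mathcal M$, which exists by Proposition 2.3. The projection $P=U_0U_0^\top/q$ has constant diagonal $1/q$. For any diagonal sign matrix $\Sigma$ and orthogonal $O$, we have $\Sigma U_0O\in\mathcal M$. Maximizing over $O$ gives
$$\mathrm{OPT}(G)\ge\|U_0^\top\Sigma G\|_*=\sqrt q\,\|\Sigma P\Sigma G\|_*.$$
For uniform signs, $\mathbb E\,\Sigma P\Sigma=I/q$. By convexity, $\mathrm{OPT}(G)\ge\|G\|_*/\sqrt q\ge\mathrm{REL}(G)/q$.

This gives the ratio $0.31$ when $1/q\ge0.31$. Otherwise Theorem 4.1 gives a ratio of at least $0.38\cdot0.845>0.31$. $\square$

### A.4 Proof of Theorem 4.3

**Proof of Proposition 4.4.** The assumption on $\theta$ implies $q>1000$ and $\varepsilon<1$. Let $X$ attain $W=\mathrm{REL}(G_R)>0$, with multipliers $S$ and $D$.

Append a set $P$ of $b/8$ auxiliary rows with $g_i=x_i=0$ and $d_i=0$. In this proof, matrices and sums are indexed by $R\cup P$, and $G$ denotes the extended $G_R$. Define
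$$w_i=\langle g_i,x_i\rangle=x_i^\top Sx_i+d_i,\qquad\omega_i=w_i+W/m.$$
Then $w_i\ge0$, $\sum w_i=W$ and $\sum\omega_i\le2W$.

*A penalized problem.* Consider the compact set
$$\mathcal V=\{V:\ \Delta(V)\succeq0,\ VS=XS\}.$$
For $V\in\mathcal V$ we have $S\Delta(V)S=S\Delta(X)S=0$, and hence $S\Delta(V)=0$.

For $s\in[0,17]$, define target squared norms
$$a_i(s)=\min\{1,|x_i|^2+s\}\quad(i\in R),\qquad a_i(s)=(s-1)_+\quad(i\in P).$$
These are piecewise linear and at most $16$, with right derivatives $a_i'\in\{0,1\}$.

For now, write $\xi_i=|v_i|^2-a_i(s)$. Since $Sv_i=Sx_i$, we have $\langle g_i,v_i\rangle=x_i^\top Sx_i+d_i\langle x_i,v_i\rangle$. As $a_i\le1$ on $R$ and $g_i=0$ on $P$, this gives
$$|\langle g_i,v_i\rangle|\le w_i\sqrt{1+|\xi_i|}.\tag{6}$$

Let $h(\xi)=\sqrt{\varepsilon^2+\xi^2}$, and let $(V,s)$ maximize
$$\Phi(V,s)=\langle G,V\rangle-\sum_i\omega_ih(\xi_i)+7000\,\varepsilon Ws$$
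over $\mathcal V\times[0,17]$.

*The errors are small.* Put $E=\sum\omega_i|\xi_i|$. We have $\Phi(V,s)\ge\Phi(X,0)\ge(1-2\varepsilon)W$ and $(2+17\cdot7000)\varepsilon\le\theta$. Together with (6), these give
$$(1-\theta)W+E\le\langle G,V\rangle\le W+E/2.\tag{7}$$
Hence $E\le2\theta W$. Since $\omega_i\ge W/m$,
$$\sum_i|\xi_i|\le2\theta m\le b/4.\tag{8}$$
It follows that $s<17$. Otherwise $\|V\|_F^2\ge(m-b)+2b-b/4>m$, contradicting $\Delta(V)\succeq0$.

*The deficiency has low rank.* Write $\Delta=\Delta(V)$, and suppose that $k=\operatorname{rank}\Delta\ge n^{2/3}$. We construct a feasible random perturbation that increases $\Phi$ in expectation.

Let $J=\{i:\xi_i<0\}$, so that $|v_i|^2\le16$ on $J$. Let $N=(I+V_JV_J^\top)^{-1}$, extended by zero to all rows. Then
$$V^\top NV\preceq I,\qquad N_{ii}\le1\ \text{ for all }i,\qquad N_{ii}\ge1/17\ \text{ for }i\in J.$$
Take a symmetric, finitely supported random vector $\zeta$ with covariance $N$, and put
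$$z=\zeta-VV^\top\zeta/q,\qquad c_i=\mathbb Ez_i^2.$$
Since $\mathbb E(v_i^\top V^\top\zeta)^2\le|v_i|^2$, the triangle inequality in $L^2$ gives $|\sqrt{c_i}-\sqrt{N_{ii}}|\le|v_i|/q$. Using $|v_i|^2\le\min\{q,\,16+|\xi_i|\}$, we obtain
$$c_i\ge\frac1{25}\ \ (i\in J),\qquad c_i\le\frac{16+|\xi_i|}{q^2}\ \ (i\notin J),\qquad c_i\le4\ \ (\text{all }i).\tag{9}$$

Independently of $z$, choose $f$ uniformly from an orthonormal basis of $\operatorname{range}\Delta$. Set
$$V_t=V+tzf^\top,\qquad s_t=s+t^2/25.$$
The vector $p=V^\top z=\Delta V^\top\zeta/q$ lies in $\operatorname{range}\Delta$, and
$$\Delta(V_t)=\Delta-t(pf^\top+fp^\top)-t^2|z|^2ff^\top.$$
Every term is supported on $\operatorname{range}\Delta$, where $\Delta$ is positive definite. Also $Sf=0$. So for all sufficiently small $t$, the pair $(V_t,s_t)$ is feasible for every outcome of $(z,f)$.

The expected change of $\langle G,V\rangle$ is zero. For small $t$, the error $\xi_i$ changes by $2tz_i\langle v_i,f\rangle+t^2(z_i^2-a_i'/25)$. Hence the expected change of $h(\xi_i)$ is
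$$t^2\Big[h'(\xi_i)\big(c_i-a_i'/25\big)+2h''(\xi_i)\,c_i\,\mathbb E\langle v_i,f\rangle^2\Big]+O(t^3).$$

On $J$ we have $h'<0$, so the first term in brackets is nonpositive by (9). Off $J$ we have $0\le h'\le1$, so it is at most $(16+|\xi_i|)/q^2$.

For the second term, use $\mathbb E\langle v_i,f\rangle^2\le|v_i|^2/k$ and
$$h''(\xi_i)|v_i|^2\le\frac{16+|\xi_i|}{\sqrt{\varepsilon^2+\xi_i^2}}\le\frac{17}\varepsilon.$$
That term is therefore at most $136/(\varepsilon k)\le136\,n^{-1/3}$.

Summing with the weights $\omega_i$, and using $16\sum\omega_i+E\le33W$, gives
$$\mathbb E\,\Phi(V_t,s_t)-\Phi(V,s)\ge t^2W\big(280\varepsilon-33q^{-2}-272n^{-1/3}\big)+O(t^3).$$
The bracket is at least $8\varepsilon$, which contradicts maximality. Thus $\operatorname{rank}\Delta<n^{2/3}$.

*Conclusion.* Since $0\preceq\Delta\preceq qI$, both $\operatorname{rank}\Delta$ and $\operatorname{tr}\Delta$ are at most $qn^{2/3}=mn^{-1/3}\le b/8$.

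If $s<1$, the targets on $P$ vanish, and (8) gives $\operatorname{tr}\Delta\ge m-(m-b)-b/4=3b/4$. This is impossible, so $s\ge1$ and every target on $R$ equals one.

The matrix $\Delta(V_R)=\Delta+V_P^\top V_P$ is positive semidefinite of rank at most $b/4$. With (8), this shows that $V_R$ satisfies (3).

Finally, $\min\{1,x\}\sqrt{1+x}\le2x$ for $x\ge0$. By (6) and (7),
$$\sum_{i\in R}(1-|\xi_i|)_+|\langle g_i,v_i\rangle|\ge\langle G,V\rangle-2E\ge(1-\theta)W-E\ge(1-3\theta)W.\qquad\square$$

**Proof of Proposition 4.5.** We first analyze a single rotation. Suppose that $\xi=|v|^2-1$ and $\beta=|f|^2-1$ have opposite signs, and that $|\beta|\ge1/2$. For $|\phi|<\pi/2$, the vector $u(\phi)=v\cos\phi+f\sin\phi$ has norm one exactly when
$$\beta\tan^2\phi+2\langle v,f\rangle\tan\phi+\xi=0.$$
This equation has solutions $\phi=2\phi_1$ and $\phi=-2\phi_2$, with $\phi_1,\phi_2\in(0,\pi/4)$ and $\tan2\phi_1\tan2\phi_2=|\xi/\beta|$. Thus
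$$\sigma:=\tan\phi_1\tan\phi_2\le|\xi/\beta|/4\le|\xi|/2.$$

Take the convex combination of $u(2\phi_1)$ and $u(-2\phi_2)$ with weights proportional to $\sin2\phi_2$ and $\sin2\phi_1$. It equals $\alpha v$, where
$$\alpha=\frac{\cos(\phi_1+\phi_2)}{\cos(\phi_1-\phi_2)}=\frac{1-\sigma}{1+\sigma}\ge(1-|\xi|)_+.$$
So, for any $g$, one of the two rotations followed by a choice of sign replaces $(v,f)$ by $(u,f')$ with
$$|u|=1,\qquad uu^\top+f'f'^\top=vv^\top+ff^\top,\qquad\langle g,u\rangle\ge(1-|\xi|)_+|\langle g,v\rangle|.\tag{10}$$
We apply this once to each row with $\xi_i\ne0$. Rows with $\xi_i=0$ need only a choice of sign.

*Short rows.* First treat the rows with $\xi_i<0$. At each stage the deficiency has trace $b-\sum\xi_i\ge3b/4$, where the sum is over untreated rows. While its rank is at most $b/4$, its top eigenvalue $\lambda$ is at least $3$. Apply (10) with a top eigenvector $f$ of squared norm $\lambda$. The deficiency changes from $\Delta$ to $\Delta-ff^\top+f'f'^\top$, which is positive semidefinite and has no larger rank.

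*Long rows.* Next write the deficiency as a sum of $b$ outer products, in which at least $3b/4$ of the vectors are zero. Pair each row having $\xi_i>0$ with one of these initially zero vectors whose current squared norm is at most $1/2$, and apply (10). This adds $\xi_i$ to that vector's squared norm. The total added is at most $b/4$, so fewer than $b/2$ of these vectors ever exceed $1/2$. A partner is therefore always available.

*Reserved rows.* All rows in $R$ now have norm one. The deficiency is positive semidefinite, with rank at most $b$ and trace $b$. Proposition 2.3 supplies the remaining $b$ unit rows, and we choose their signs so that $\langle g_i,u_i\rangle\ge0$. Summing (10) proves the claim. $\square$

**Proof of Theorem 4.3.** Let $\theta$ and $b$ be as in Proposition 4.4. We show that $\gamma\le19\theta$, which gives $C=2{,}280{,}000$. Since $\gamma\le1$, we may assume $\theta\le1/19$.

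As $\theta m\ge1$, we have $b\le16\theta m<m$. Given $G\ne0$, reserve $b$ rows. By (2), $G_R\ne0$. Propositions 4.4 and 4.5, together with (2), give
$$\mathrm{OPT}(G)\ge(1-3\theta)(1-16\theta)\,\mathrm{REL}(G)\ge(1-19\theta)\,\mathrm{REL}(G).\qquad\square$$
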